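# Reasoning about Expectation and Independence: A Trichotomy for Positive Credal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic of lower expectation has a complete axiomatization and an NP-complete satisfiability problem. We determine what becomes of these properties when independence is assumed. Fix any finite pattern of judgments of epistemic irrelevance or independence, conditional or not, among variables with finite ranges. Consider the sets of probability measures that satisfy the pattern and give every world positive lower probability. Formulas may constrain arbitrary joint gambles, and the ranges are listed in the input. We show that satisfiability is NP-complete if the pattern is empty, complete for the existential theory of the reals if it is nonempty and passes an explicit combinatorial test, and $\Sigma^0_2$-complete otherwise. In the last case, no recursively enumerable axiomatization is sound and complete. The boundary separates patterns that are equivalent for a single measure. It is also specific to expectation: if the judgments are imposed only on the likelihoods of events, every pattern is decidable.

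## 1 INTRODUCTION

A model of uncertainty is usually built from numerical assessments together with assumptions of independence. When uncertainty is represented by a set of probability measures, Walley [1991] defines independence in terms of expectation. A variable $X$ is *epistemically irrelevant* to $Y$ if learning the value of $X$ leaves the lower expectation of every gamble on $Y$ unchanged. The two variables are *epistemically independent* if each is irrelevant to the other.

Halpern and Pucella [2002; 2007] (HP from now on) give a logic for the numerical assessments. They show that, for sets of measures, it is more expressive than the logic of likelihood of Fagin, Halpern, and Megiddo [1990]. It nevertheless has a complete axiomatization, small models, and an NP-complete satisfiability problem. Under which independence assumptions do we still have an axiomatization, small models, and a decision procedure?

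We answer this question for every finite pattern of conditional and unconditional irrelevance judgments. We assume that the variables have finite ranges, listed in the input, and that every world has positive lower probability, so that conditioning is unambiguous. As in HP's logic, a formula may mention any gambles. We define a combinatorial property of patterns, called *tameness*, and prove that there are exactly three cases.

- For the empty pattern, satisfiability is NP-complete.
- For a nonempty tame pattern, satisfiability is complete for $\exists\mathbb R$, the class of problems that reduce in polynomial time to the existential theory of the reals. Polynomially many measures suffice for a model.
- For every other pattern, satisfiability is $\Sigma^0_2$-complete. The valid formulas are not recursively enumerable, and some formulas need infinitely many measures.

The boundary cannot be seen in classical probability. Compare the following two assumptions:

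1. $X$ is independent of $Y$, and $(X,Y)$ is independent of $Z$.
2. $X$ is independent of $(Y,Z)$, and $(X,Y)$ is independent of $Z$.

For a single measure they are equivalent. For lower expectation, the first gives a logic decidable in polynomial space, and the second gives a logic with no effective axiomatization. Nor can the boundary be seen at the level of likelihood, where every pattern is decidable. Thus, under independence, the gap in expressive power found by HP becomes a gap in decidability.

Both sides of the classification start from the same observation. If a measure in the set makes $X$ and $Y$ dependent, irrelevance requires other measures that account for its conditionals. These may in turn require further measures, because of other judgments. For a tame pattern, the new measures can be chosen so that the process stops. For any other pattern, linear assessments can make the process carry out a computation.

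Earlier work has concentrated on algorithms and on particular forms of assessment. Assessments of the marginals alone lead to the independent natural extension [de Cooman, Miranda, and Zaffalon 2011]. Local assessments on a network can be handled under irrelevance by linear programming [Cozman 1998; De Bock 2017]. Cozman [1998] points out the difficulty caused by a judgment that equates two sets of conditionals when neither set has been specified. De Campos and Cozman [2005] develop multilinear programming methods for independence among events and among variables. We know of no published classification of patterns by decidability. For a single measure, reasoning about independence is known to lead to $\exists\mathbb R$-completeness [Ibeling et al. 2024]. The implication problem for conditional independence is undecidable [Li 2023], but there the pattern is the input and the ranges are unbounded. In our undecidability theorem both are fixed.

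Section 2 reviews irrelevance and defines tameness, and Section 3 describes the logic. Section 4 proves the small model theorem. Section 5 shows that the remaining patterns cannot be axiomatized, and Section 6 establishes the trichotomy. The two constructions needed for Section 5 are given in the appendix.

## 2 EXPECTATION AND IRRELEVANCE

Let $V$ be a nonempty finite set of variables. Each $v\in V$ has a nonempty finite range, and the set $W$ of worlds is the product of the ranges. We write $A,B,C,\ldots$ for sets of variables and $a,b,c,\ldots$ for their joint values. A *gamble on $B$* is a real function of the value of $B$.

Throughout, a *credal set* is a nonempty compact convex set $\mathcal P$ of probability measures on $W$, **each of which gives every world positive probability**. Convexity and closedness cost nothing, since a set of measures and its closed convex hull have the same lower expectation.

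### 2.1 IRRELEVANCE FOR SETS OF PROBABILITY MEASURES

Write $\mu(B\mid c)$ for the law of $B$ under $\mu$ given $C=c$, and let $\mathcal P(B\mid c)=\{\mu(B\mid c):\mu\in\mathcal P\}$. We omit $c$ when $C$ is empty. A conditional of a mixture is a mixture of the conditionals, so $\mathcal P(B\mid c)$ is compact and convex.

A *judgment* has the form $A\not\to B\mid C$, where $A,B,C$ are disjoint and $B\ne\emptyset$. We call $B$ its *target*. The judgment is *unconditional* if $C=\emptyset$ and *trivial* if $A=\emptyset$. A credal set *satisfies* it if

$$\min_{\mu\in\mathcal P}E_\mu(g\mid a,c)=\min_{\mu\in\mathcal P}E_\mu(g\mid c)\tag{1}$$

for all $a,c$ and all gambles $g$ on $B$. By separation, this says that $\mathcal P(B\mid a,c)=\mathcal P(B\mid c)$ for all $a,c$. Epistemic independence of $A$ and $B$ given $C$ is the pair of judgments $A\not\to B\mid C$ and $B\not\to A\mid C$. When we say that variables are independent *under a measure*, we mean it in the classical sense.

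**Lemma 2.1:** *Suppose that the credal set $\mathcal P$ is the closed convex hull of $G$.*

*(a) $\mathcal P$ satisfies $A\not\to B\mid C$ iff $\mu(B\mid a,c)\in\mathcal P(B\mid c)$ for all $\mu\in G$ and all $a,c$.*

*(b) In that case, if $\mu\in\mathcal P$ and $\mu(B\mid c)$ is an extreme point of $\mathcal P(B\mid c)$, then $A$ and $B$ are independent under $\mu(\cdot\mid c)$.*

**Proof:** The condition in (a) is clearly necessary. Assume that it holds. It passes to mixtures and limits, so it holds for every $\mu\in\mathcal P$. Now $\mu(B\mid c)$ is a mixture of the laws $\mu(B\mid a,c)$ with positive weights. If it is extreme, all these laws equal it, which gives (b). It follows that the convex set $\mathcal P(B\mid a,c)$ contains every extreme point of $\mathcal P(B\mid c)$, so the two sets are equal. ∎

The next lemma combines familiar graphoid properties of irrelevance [Cozman and Walley 2005].

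**Lemma 2.2:** *If $\mathcal P$ satisfies $A\not\to B'\mid C$, then it satisfies $A'\not\to B\mid C\cup B_1$ whenever $A'\subseteq A$ and $B,B_1$ are disjoint subsets of $B'$ with $B\neq\emptyset$.*

**Proof:** The law $\mu(B'\mid a',c)$ is a mixture of laws $\mu(B'\mid a,c)$. So $\mathcal P(B'\mid a',c)=\mathcal P(B'\mid c)$, by Lemma 2.1(a). Now condition both sets on $b_1$ and marginalize to $B$. ∎

### 2.2 PATTERNS OF JUDGMENTS

A *pattern* is a set $J$ of nontrivial judgments on $V$. It does not specify the ranges.

Say that a set $S\subseteq V$ *crosses* $A\not\to B\mid C$ if $S\subseteq A\cup B\cup C$ and $S$ meets both $A$ and $B$. The *shadow* $\mathrm{sh}_J(S)$ is the family of all nonempty subsets of targets of those judgments in $J$ that $S$ crosses. Intuitively, a dependence involving exactly the variables in $S$ creates conditionals on these sets, and other measures must account for them.

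We also need some unconditional consequences of $J$. Let $J^0$ be the least set of unconditional judgments that contains all the trivial ones and is closed under the following rule.

**R.** Suppose that $A\not\to B'\mid C$ is in $J\cup J^0$, that $B,B_1$ are disjoint subsets of $B'$, and that $C\cup B_1\not\to B$ is in $J^0$. Then $D\not\to B$ is in $J^0$ for all $D\subseteq A\cup C\cup B_1$.

Note that $J^0$ contains the unconditional members of $J$.

**Proposition 2.3:**

*(a) Every credal set that satisfies $J$ satisfies $J^0$.*

*(b) $\mathrm{sh}_{J^0}(S)\subseteq\mathrm{sh}_J(S)$ for all $S$.*

*(c) If $B\in\mathrm{sh}_{J^0}(S)$ for every $S$ that crosses $A\not\to B\mid C$, then every credal set that satisfies $J^0$ satisfies $A\not\to B\mid C$.*

**Proof:** For (a), the premises of R and Lemma 2.2 give $\mathcal P(B\mid a,c,b_1)=\mathcal P(B\mid c,b_1)=\mathcal P(B)$. Lemma 2.2 then lets us pass to $D$.

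For (b), suppose that $S$ crosses the conclusion of R. If $S$ meets $A$, it crosses the first premise. Otherwise it crosses the second. Both premises have targets containing $B$, so the claim follows by induction on derivations.

For (c), use induction on $|A\cup C|$. There is nothing to prove if $A=\emptyset$. Otherwise, $A\cup B\cup C$ crosses some $D\not\to B'$ in $J^0$ with $B\subseteq B'$. For each $X\subseteq A\cup C$, Lemma 2.2 gives $X\cap D\not\to B\mid X\cap B'$. So $\mathcal P(B\mid x)$ is unchanged if we drop the values of the variables in $D$ from $x$. Taking $X=A\cup C$ and $X=C$ reduces our judgment to $A\cap B'\not\to B\mid C\cap B'$. This judgment is smaller, since $D$ meets $A\cup C$, and every set that crosses it crosses the original. ∎

**Definition 2.4:** A pattern $J$ is *tame* if

**T1.** $\mathrm{sh}_J(S)=\mathrm{sh}_{J^0}(S)$ for all $S\subseteq V$, and

**T2.** the shadows $\mathrm{sh}_J(S)$, for $S\subseteq V$, are linearly ordered by inclusion.

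Otherwise $J$ is *wild*.

Both conditions can be checked by a finite computation. By Proposition 2.3, T1 holds for every unconditional pattern. Moreover, if T1 holds, then $J$ and $J^0$ are satisfied by the same credal sets.

Here are some examples.

- An unconditional pattern whose targets form a chain under inclusion is tame.
- The pattern saying that $X_k$ is independent of $(X_1,\ldots,X_{k-1})$, for $2\le k\le n$, is tame. If $|S|\ge2$ and $X_k$ is the last variable in $S$, then the maximal members of the shadow of $S$ are $\{X_1,\ldots,X_{k-1}\}$ and $\{X_k\}$. These shadows increase with $k$. This covers the first assumption in the introduction.
- The second assumption in the introduction is wild. The shadow of $\{X,Y\}$ contains $\{Y,Z\}$ but not $\{X,Y\}$, and the reverse holds for the shadow of $\{Y,Z\}$. The same argument applies to full mutual independence of three variables.
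- The pattern $\{X\not\to Y,\ XY\not\to Z\}$ is wild, since $\{\{Y\}\}$ and $\{\{Z\}\}$ are both shadows. Reversing both arrows makes it tame.
- The single judgment $X\not\to Y\mid Z$ is wild, since $J^0$ contains only trivial judgments. Adding $Z\not\to Y$ makes it tame.

## 3 A LOGIC FOR REASONING UNDER A PATTERN

We use HP's language $\mathcal L^E$, with integer coefficients and with primitive propositions of the form $v=x$. A *propositional gamble* $\gamma$ is a linear combination of propositional formulas, each read as an indicator function. A formula is a Boolean combination of inequalities

$$k_1e(\gamma_1)+\cdots+k_ne(\gamma_n)\ge k,\qquad n\ge1.$$

In a credal set $\mathcal P$, the term $e(\gamma)$ denotes $\min_{\mu\in\mathcal P}E_\mu(\gamma)$.

Fix $V$ and a pattern $J$. The input to the problem $\mathrm{SAT}(J)$ is a list of the values of each variable, together with a formula $f$. The question is whether some credal set satisfies both $J$ and $f$. We say that $f$ is *valid under $J$*, for the given ranges, if $\neg f$ is not satisfiable. Since $V$ is fixed, $|W|$ is polynomial in the size of the input.

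A formula $e(\gamma)\ge0$ is called an *assessment*. It says that $\mathcal P$ lies in a half-space. Hence, for any rational polytope $\mathcal K$ of measures, we can compute a conjunction of assessments saying that $\mathcal P\subseteq\mathcal K$.

## 4 SMALL MODELS

**Theorem 4.1:** *Suppose that $J$ is tame and has $m$ distinct nonempty shadows. If a formula with $n$ expectation terms is satisfiable under $J$, then it is satisfied under $J$ by the convex hull of at most $n(1+|J^0||W|)^m$ measures.*

**Proof:** By T1, we may replace $J$ by $J^0$. Let $\mathcal P$ satisfy $J^0$ and the formula. By T2, we can list the nonempty shadows as $\mathcal S_1\subsetneq\cdots\subsetneq\mathcal S_m$.

Call a nonempty set $S$ *indecomposable* under $\mu$ if it cannot be split into two nonempty parts that are independent under $\mu$. The *rank* of $\mu$ is the largest $i$ such that some indecomposable set has shadow $\mathcal S_i$. It is $0$ if there is no such $i$.

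*Claim 1. Suppose that $\mu$ has rank $i$, that $A\not\to B$ is in $J^0$, and that $A$ and $B$ are dependent under $\mu$. Then $i\ge1$ and $B\in\mathcal S_i$.*

By repeated splitting, write $\mu(A\cup B)$ as a product over indecomposable blocks. Since $A$ and $B$ are dependent, some block crosses $A\not\to B$. The shadow of that block contains $B$ and is included in $\mathcal S_i$.

*Claim 2. If $B\in\mathcal S_i$, then every extreme point of $\mathcal P(B)$ is the marginal of a measure in $\mathcal P$ of rank less than $i$.*

Choose $B\subseteq B_i\subseteq\cdots\subseteq B_m$, with each $B_k$ maximal in $\mathcal S_k$. This is possible because the shadows are nested. Under a linear surjection between compact convex sets, the preimage of an extreme point is a face, and so contains an extreme point. We can therefore lift the given point successively to extreme points of $\mathcal P(B_i),\ldots,\mathcal P(B_m)$. Let $\mu\in\mathcal P$ have the last of these as its marginal. Then $\mu(B_k)$ is extreme for every $k\ge i$.

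Suppose that $S$ has shadow $\mathcal S_k$, with $k\ge i$. Since $B_k$ is maximal in that shadow, $S$ crosses a judgment $A\not\to B_k$ in $J^0$. By Lemma 2.1(b), $A$ and $B_k$ are independent under $\mu$. So $S$ is decomposable, which proves Claim 2.

We now build a forest of measures from $\mathcal P$. As roots, take one minimizer for each expectation term. Consider a node $\mu$, a judgment $A\not\to B$ in $J^0$ with $A$ and $B$ dependent under $\mu$, and a value $a$. Since $\mu(B\mid a)\in\mathcal P(B)$, Carathéodory's theorem expresses it as a mixture of extreme points, at most as many as $B$ has values. By the two claims, these points are marginals of measures of smaller rank than $\mu$. Make those measures children of $\mu$.

Each node has at most $|J^0||W|$ children, and the depth is at most $m$. The convex hull of the nodes satisfies $J^0$, by Lemma 2.1(a). It lies in $\mathcal P$ and contains the roots, so it gives each term the same value as $\mathcal P$. ∎

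A condition such as tameness is needed only because (1) refers to all gambles, and a lower expectation need not be determined by finitely many likelihoods.

**Proposition 4.2:** *For every pattern, satisfiability becomes decidable under either of the following changes:*

*(a) equation (1) is required only when $g$ is an indicator function;*

*(b) the credal set is required to have the form $\{\mu:\mu\ge\mathrm{Bel}\}$ for a belief function $\mathrm{Bel}$.*

**Proof:** In case (a), the formula and the judgments involve a known finite number of minima. Keeping one minimizer for each gives a model generated by that many measures. In case (b), the credal set is described by the $2^{|W|}$ values of $\mathrm{Bel}$. In both cases, satisfiability is expressed by a first-order sentence over the real field, which is decidable [Tarski 1951]. ∎

## 5 AXIOMATIZING EXPECTATION UNDER A PATTERN

By Lemma 2.1(a), a judgment is characterized by a simple axiom scheme of $\mathcal L^E$:

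$$e(1_c\,\gamma)\ge0\ \Rightarrow\ e(1_{a,c}\,\gamma)\ge0,$$

where $\gamma$ ranges over the propositional gambles on $B$, and $1_c$ and $1_{a,c}$ are indicators. HP observe that passing from a characterization to a complete axiomatization takes work, because infinitely many instances of a scheme may be relevant to one formula. For wild patterns, this difficulty cannot be overcome.

**Theorem 5.1:** *If $J$ is wild, then there is a fixed choice of finite ranges for which validity under $J$ is $\Pi^0_2$-hard. This holds even for formulas of the form*

$$e(\gamma_1)\ge0\wedge\cdots\wedge e(\gamma_k)\ge0\ \Rightarrow\ e(\gamma)\ge0.\tag{2}$$

*In particular, no recursively enumerable axiomatization is sound and complete for validity under $J$.*

**Proof:** See the appendix. ∎

Formula (2) poses the basic inference problem of Walley's theory. It asks whether accepting finitely many gambles, together with the judgments, commits us to accepting another.

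The proof has two cases. If T1 holds and T2 fails, we use two sets with incomparable shadows. A measure with a dependence on the first set forces the presence of a measure with a dependence on the second, and conversely. Each step applies an affine map to a vector stored as an expectation. Some variables may take part in every step, so the dependences must shrink quickly enough for their accumulated effect to stay bounded.

If T1 fails, we use a conditional judgment that has not been reduced to unconditional ones. A measure that supplies a conditional in one context $c$ is made to create new conditionals in another context $c'$.

In both cases, most of the work lies in satisfying all the other judgments of $J$, about which we know nothing in advance.

## 6 DECISION PROCEDURES

We can now give the classification. Recall that credal sets are positive and that the ranges are listed in the input.

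**Theorem 6.1:** *For every pattern $J$, the problem $\mathrm{SAT}(J)$ is*

*(a) NP-complete if $J$ is empty;*

*(b) $\exists\mathbb R$-complete if $J$ is nonempty and tame;*

*(c) $\Sigma^0_2$-complete if $J$ is wild.*

**Proof:** Part (a) is HP's result, adapted to our input format. For membership, guess the truth values of the inequalities and introduce a positive measure $\mu_i$ for each term $e(\gamma_i)$. The requirements $E_{\mu_i}(\gamma_i)\le E_{\mu_j}(\gamma_i)$ and the guessed truth values form a linear system. For hardness, give one variable $v$ the range $\{1,\ldots,2n\}$. In a propositional formula with $n$ letters, replace the $i$th letter by $e((v=2i)-(v=2i-1))\ge0$. Every truth assignment is realized by a single positive measure.

For membership in (b), use Theorem 4.1. We quantify existentially over polynomially many positive measures, the values of the terms, and the mixture weights required by Lemma 2.1(a). The conditions on them form a Boolean combination of polynomial inequalities, of polynomial size.

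For hardness in (b), we use the following $\exists\mathbb R$-complete problem [Abrahamsen, Adamaszek, and Miltzow 2018]. Given equations of the forms $x_i=1$, $x_i+x_j=x_k$, and $x_ix_j=1$, decide whether they have a solution in $[1/2,2]^n$. Choose a judgment $A\not\to B\mid C$ in $J$. Give one variable in $A$ and one in $B$ the range $\{0,\ldots,n\}$, and give all other variables a single value. Use assessments to require, for every $\mu\in\mathcal P$ and every $i$, that

$$\mu(i,0)=\mu(0,i),\qquad \mu(0,0)/2\le\mu(i,0)\le2\mu(0,0).$$

Translate the three kinds of equation as $\mu(i,0)=\mu(0,0)$, $\mu(i,0)+\mu(j,0)=\mu(k,0)$, and $\mu(i,j)=\mu(0,0)$, respectively. By Lemma 2.1(b), any model contains a product measure $\mu$, and then $x_i=\mu(i,0)/\mu(0,0)$ is a solution. Conversely, given a solution, put $x_0=1$. The single measure proportional to $x_ix_j$ satisfies the assessments and every judgment.

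Hardness in (c) follows from Theorem 5.1. For membership, first guess a positive integer $k$ and truth values for the inequalities that make $f$ true. We look for a model in which every world has lower probability at least $1/k$ and every false inequality fails by at least $1/k$. The permitted vectors $r=(r_i)$ of values for the terms $e(\gamma_i)$, with $\min\gamma_i\le r_i\le\max\gamma_i$, form a compact polytope $R$.

For $r\in R$, let $G_0(r)$ consist of the measures that give each world probability at least $1/k$ and satisfy $E_\mu(\gamma_i)\ge r_i$ for all $i$. Let $G_{l+1}(r)$ consist of those $\mu\in G_l(r)$ such that, for each judgment $A\not\to B\mid C$ in $J$ and all $a,c$, some $\nu\in G_l(r)$ has $\nu(B\mid c)=\mu(B\mid a,c)$. Let $R_l$ be the set of $r\in R$ such that each $r_i$ equals $E_\mu(\gamma_i)$ for some $\mu\in G_l(r)$.

By induction, the sets $\{(r,\mu):\mu\in G_l(r)\}$ are compact, decreasing, and effectively semialgebraic. The same is then true of the sets $R_l$. A model with value vector $r$ lies in every $G_l(r)$, so all the $R_l$ are nonempty. Conversely, if they are all nonempty, choose $r$ in their intersection and let $G=\bigcap_lG_l(r)$. By compactness, each $r_i$ is attained in $G$, and the witnesses $\nu$ for members of $G$ can be found in $G$. By Lemma 2.1(a), the closed convex hull of $G$ is a model. Since nonemptiness of $R_l$ is decidable [Tarski 1951], $\mathrm{SAT}(J)$ is in $\Sigma^0_2$. ∎

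Since $\exists\mathbb R\subseteq\mathrm{PSPACE}$ [Canny 1988], every pattern with a decidable satisfiability problem is decidable in polynomial space. The theorem also shows that the properties we asked about in the introduction stand or fall together.

**Corollary 6.2:** *The following are equivalent for a pattern $J$, where (c) and (d) refer to all choices of finite ranges.*

*(a) $J$ is tame.*

*(b) $\mathrm{SAT}(J)$ is decidable.*

*(c) Validity under $J$ has a sound and complete recursively enumerable axiomatization.*

*(d) Every formula satisfiable under $J$ is satisfied under $J$ by the convex hull of finitely many measures.*

**Proof:** By Theorems 4.1 and 6.1, (a) implies the other three statements. If $J$ is wild, Theorem 5.1 rules out (b) and (c). It also rules out (d), since (d) and Tarski's procedure would make $\mathrm{SAT}(J)$ recursively enumerable. ∎

## APPENDIX: PROOF OF THEOREM 5.1

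Fix a wild pattern $J$, and let $N=|V|$.

### A.1 A HARD PROBLEM ABOUT AFFINE MAPS

Let $Q=[-1,1]^d$. An *instance* is a pair $T_{+1},T_{-1}$ of rational affine maps of $Q$ into itself that leave the first coordinate unchanged. A point $x\in Q$ is *safe* if every point obtained from it by zero or more applications of the maps has nonnegative second coordinate. The safe points form a convex set that is closed under both maps. The instance is *solvable* if some safe point has $x_1>0$.

Problems of this kind are familiar from probabilistic and weighted automata [Paz 1971; Salomaa and Soittola 1978]. The following proof adapts the standard technique of evaluating polynomials by linear maps.

**Lemma A.1:** *For some fixed $d$, solvability is $\Sigma^0_2$-hard.*

**Proof:** Let $M_p$ be the $p$th recursively enumerable subset of $\mathbb N$. The set of $p$ for which $M_p$ is finite is $\Sigma^0_2$-complete [Soare 1987]. By the Davis–Putnam–Robinson–Matiyasevich theorem [Matiyasevich 1993], there is an integer polynomial $D$ such that $n_1\in M_p$ iff $D(p,n_1,\ldots,n_k)=0$ for some $n_2,\ldots,n_k\in\mathbb N$. Given $p$, define

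$$F_q(n)=1-qn_1+n_1D(p,n)^2,\qquad q\in[-1,1].$$

Then $F_q\ge0$ on $\mathbb N^k$ iff $qn_1\le1$ for all $n_1\in M_p$. This holds for some $q>0$ iff $M_p$ is finite.

Regard a point of $Q$ as a tuple $(q,f_0,\ldots,f_k)$, where the $f_i$ are polynomials in $n$ of degree at most $1+2\deg D$, given by their coefficients. Let the second coordinate be $f_0(0)$. Let $T_{-1}$ permute the polynomials cyclically, and let

$$T_{+1}(q,f_0,\ldots,f_k)=\big(q,\ \eta F_q,\ \eta f_0(n+\mathbf e_1),\ldots,\eta f_0(n+\mathbf e_k)\big).$$

Here the $\mathbf e_i$ are the unit vectors, and the rational $\eta>0$ is chosen so that $Q$ is mapped into itself.

From any point with first coordinate $q$, we can bring a positive multiple of any translate of $F_q$ by a vector in $\mathbb N^k$ into the position of $f_0$. So if the point is safe, then $F_q\ge0$ on $\mathbb N^k$. Conversely, if $F_q\ge0$ on $\mathbb N^k$, then $(q,0,\ldots,0)$ is safe. ∎

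It is convenient to homogenize. Number the coordinates of $\mathbb R^{1+d}$ from $0$ to $d$. Let $\hat T_s$ be the linear map with $\hat T_s(1,x)=2^{-N}(1,T_sx)$. Define convex cones

$$H_0=\{\lambda(1,x):\lambda\ge0,\ x\in Q,\ x_2\ge0\},\qquad H_{l+1}=\{z\in H_0:\hat T_{+1}z,\ \hat T_{-1}z\in H_l\}.$$

Their intersection $H_\infty$ consists of $0$ and the positive multiples of the vectors $(1,x)$ with $x$ safe. Thus the instance is solvable iff some $z\in H_\infty$ has $z_1>0$. Note that if $z\in H_0$ and $z_0=0$, then $z=0$.

Given an instance, we shall compute a rational polytope $\mathcal K$ of positive measures and a rational linear functional $L$ such that

$(*)$ *the instance is solvable iff some credal set $\mathcal P\subseteq\mathcal K$ satisfies $J$ and contains a measure $\mu$ with $L(\mu)>0$.*

The ranges will depend only on $J$ and $d$. This suffices for the theorem: in (2), let the premises describe $\mathcal K$, and let $E_\mu(\gamma)$ be a positive multiple of $-L(\mu)$.

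### A.2 REGISTERS AND NOISE

We describe ranges by placing finite-valued *registers* at variables. A value of $v$ is a tuple of values for the registers at $v$ (the empty tuple if there are none). Some variables also have a special value $\bot$.

A *bit* is a register with values $\pm1$. A *datum* is a register whose values are the vertices of a fixed rational simplex in $\mathbb R^{1+d}$ that has barycenter $0$ and contains $[-1,1]^{1+d}$. The law of a datum is determined by its mean, and depends affinely on it. We use products of bits to create a dependence on exactly one set of variables, a device familiar from completeness proofs for probabilistic independence [Geiger, Paz, and Pearl 1991].

To obtain positive measures, we add noise. Let $\mathcal N_X$ be the operator on measures that, independently for each $v\in X$, replaces the value of $v$ by a uniformly random value with probability $1/2$. Write $\mathcal N=\mathcal N_V$, and use the same notation for the induced operators on marginals. These operators are rational, linear, and invertible, and they commute with marginalization. For any probability measure $\pi$ on $W$, positive or not, we have the following.

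**N1.** $\mathcal N\pi$ gives each world probability at least $2^{-N}/|W|$.

**N2.** Disjoint sets $A$ and $B$ are independent under $\mathcal N_X\pi$ iff they are independent under $\pi$. Indeed, invertible operations on the rows and columns of the joint probability matrix preserve its rank.

**N3.** $(\mathcal N\pi)(B\mid a)$ is a mixture of the laws $\mathcal N(\pi(B\mid a'))$ with $\pi(a')>0$.

### A.3 INCOMPARABLE SHADOWS

Suppose first that T1 holds and T2 fails. Replacing $J$ by $J^0$, we may assume that all judgments are unconditional.

Take sets $S_0,S_1$ with incomparable shadows. Since shadows are closed under nonempty subsets, for $i=0,1$ there is a maximal member $B_i$ of the shadow of $S_i$ that is not in the shadow of $S_{1-i}$. By maximality, $S_i$ crosses a judgment $A_i\not\to B_i$. The choice of the $B_i$ also gives

$$\text{if $S_i$ crosses }A\not\to B\text{ in }J,\text{ then }B=B_i\text{ or $B$ contains neither $B_0$ nor $B_1$.}\tag{3}$$

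Neither of $B_0,B_1$ contains the other, so we can choose $v_i\in B_i\setminus B_{1-i}$. Choose also $u_i\in A_i$.

**The polytope.** For $i=0,1$, place the following registers:

- at $v_i$, a clock $\tau_i\in\mathbb Z_4$, two bits $s_i$ and $\sigma_i$, and a datum $\xi_i$;
- at $u_i$, a clock $\tau_i'\in\mathbb Z_4$ and a bit $s_i'$;
- at each $v\in S_i$, a bit $h_{i,v}$.

Every variable also has the value $\bot$. For $R\subseteq S_i$, write $\chi_i(R)=\prod_{v\in R}h_{i,v}$. A world is *idle* if some variable in $B_0$ and some variable in $B_1$ have the value $\bot$.

Let $t\in\mathbb Z_4$, let $i$ be its parity, and let $j=1-i$. A *stage-$t$ measure* is a probability measure that is concentrated on worlds with no $\bot$ in which

$$\tau_i=\tau_j'=t,\qquad\tau_j=\tau_i'=t-1,\qquad s_j'=s_j,$$

and that satisfies the following conditions, where $z=E(\xi_j)$ is called its *input*.

**S1.** $E(\xi_j1_{s_j=s})\in H_0$ for $s=\pm1$.

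**S2.** $E(\xi_i1_{s_i=s})=\frac12\hat T_sz$ for $s=\pm1$.

**S3.** $E(\chi_i(S_i\cap A_i))=0$ and $E(\sigma_i\chi_i(S_i))=z_0$.

Thus a stage reads a vector at $v_j$ and writes its two images at $v_i$. Condition S3 makes $A_i$ and $B_i$ dependent unless the input is zero.

All these conditions are linear. So the convex hull $P$ of the stage measures and the point masses on idle worlds is a computable rational polytope. Put $\mathcal K=\mathcal NP$.

For $\pi\in P$ and $t$ of parity $i$, let $y_{t,s}(\pi)$ be the expectation of the vector that equals $\xi_i$ when $B_i$ has no $\bot$, $\tau_i=t$, and $s_i=s$, and equals $0$ otherwise. It is a linear function of $\pi(B_i)$. Write $\pi$ as an idle part plus $\sum_t\alpha_t\pi_t$, where $\pi_t$ is a stage-$t$ measure with input $z^t$. Only stages $t$ and $t+1$ have $\tau_i=t$, so

$$y_{t,s}(\pi)=\tfrac12\alpha_t\hat T_sz^t+\alpha_{t+1}E_{\pi_{t+1}}(\xi_i1_{s_i=s}).\tag{4}$$

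Let $L(\mathcal N\pi)$ be coordinate $1$ of $y_{0,+1}(\pi)$.

**From a model to a safe point.** Suppose that $\mathcal P\subseteq\mathcal K$ satisfies $J$. We show by induction on $l$ that $y_{t,s}(\pi)\in H_l$ for all $t,s$ and all $\pi$ with $\mathcal N\pi\in\mathcal P$. This proves the "if" direction of $(*)$.

Fix $t$, of parity $i$. By linearity, it suffices to treat the case where $(\mathcal N\pi)(B_i)$ is extreme in $\mathcal P(B_i)$. Then $A_i$ and $B_i$ are independent under $\pi$, by Lemma 2.1(b) and N2.

At stages $t,t+1,t+2,t+3$, the pair $(\tau_i,\tau_i')$ takes the four distinct values

$$(t,t-1),\quad(t,t+1),\quad(t+2,t+1),\quad(t+2,t-1).$$

Idle worlds have a $\bot$ in $B_i$. Hence each $\pi_r$ with $\alpha_r>0$ is obtained by conditioning $\pi$ on an event about $B_i$ and an event about $A_i$. So $A_i$ and $B_i$ are independent under each such $\pi_r$. This has two consequences.

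First, if $r\in\{t,t+2\}$, then S3 gives

$$z^r_0=E_{\pi_r}\big(\chi_i(S_i\cap A_i)\big)\,E_{\pi_r}\big(\sigma_i\chi_i(S_i\cap B_i)\big)=0.$$

So both vectors in S1 vanish for $\pi_r$, and so does their sum $z^r$.

Second, if $r=t+1$, then $s_i$ and $s_i'$ are equal and independent under $\pi_r$. So $s_i$ is constant.

Put $w=\alpha_{t+1}z^{t+1}$, which is in $H_0$ by S1. By (4), $y_{t,s}(\pi)$ is either $0$ or $w$, which proves the case $l=0$. Applying (4) to $t+1$, we also get $y_{t+1,s'}(\pi)=\frac12\hat T_{s'}w$ for both values of $s'$. So if the claim holds for $l$, then $w\in H_{l+1}$, as required.

**From a safe point to a model.** Let $z\in H_\infty$, and let $\theta$ consist of reals $\theta_{k,v}$ for $k\in\{0,1\}$ and $v\in S_k$. Call $(z,\theta)$ *admissible* if $\theta_{k,v}=0$ for $v\in A_k$ and

$$|\theta_{k,v}|\le\tfrac12-2z_0^{1/N}\quad\text{for all }k,v.\tag{5}$$

In particular, $z_0\le4^{-N}$.

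For each admissible pair and each $t$, with $i$ and $j$ as before, we define measures called *generators*. No variable is $\bot$, and the clocks are those of stage $t$. The bits $s_j=s_j'$, $s_i'$, $\sigma_0$, and $\sigma_1$ are arbitrary constants. The remaining registers form four independent groups:

- $\xi_j$ has mean $z$;
- $s_i$ is fair and, given $s_i=s$, the datum $\xi_i$ has mean $\hat T_sz$;
- the bits $h_{j,v}$ are independent, with means $\theta_{j,v}$;
- the bits $h_{i,v}$ have the following density with respect to the uniform law:

$$\prod_{v\in S_i}(1+\theta_{i,v}h_{i,v})+\sigma_iz_0\,\chi_i(S_i).\tag{6}$$

The density is nonnegative, since the product is at least $2^{-N}$. Conditions S1 and S2 are immediate. Condition S3 holds because $S_i$ meets both $A_i$ and $B_i$, and $\theta_{i,v}=0$ on $A_i$. So each generator is a stage-$t$ measure.

Let $\mathcal P$ be the closed convex hull of the images under $\mathcal N$ of all generators and all idle point masses. It is a credal set, by N1, and it lies in $\mathcal K$. If the instance is solvable, take a small $z\in H_\infty$ with $z_1>0$. A stage-$1$ generator with input $z$, $\theta=0$, and $s_0=+1$ then gives $L>0$.

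It remains to verify each judgment $A\not\to B$ in $J$. By Lemma 2.1(a) and N3, it suffices to show that $\pi(B\mid a)$ is a mixture of marginals of generators and idle point masses, whenever $\pi$ is one of these measures and $\pi(a)>0$. This is trivial for a point mass. Let $\pi$ be a stage-$t$ generator. By (3), there are three cases.

*Case 1: $S_i$ does not cross the judgment.* The only dependence between different variables comes from the last term of (6), and that term disappears if any variable of $S_i$ is summed out. Since $S_i\not\subseteq A\cup B$, $S_i\subseteq A$, or $S_i\subseteq B$, we get $\pi(B\mid a)=\pi(B)$.

*Case 2: $B$ contains neither $B_0$ nor $B_1$.* Every value of $B$ extends to an idle world, by setting all other variables to $\bot$. So every law on $B$ is a mixture of idle marginals.

*Case 3: $S_i$ crosses the judgment and $B=B_i$.* Let $R=S_i\cap B_i$. The rest of $S_i$ lies in both $A$ and $A_i$. Hence the only effect on $B_i$ of conditioning on $a$ is to give the bits $h_{i,v}$, for $v\in R$, the density

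$$\prod_{v\in R}(1+\theta_{i,v}h_{i,v})+\epsilon z_0\,\chi_i(R)\tag{7}$$

for some $\epsilon=\pm1$. Put $\delta=z_0^{1/|R|}$, and choose $(\epsilon_v)_{v\in R}$ uniformly among the sign vectors with product $\epsilon$. Every nonempty proper subproduct of these signs has mean zero. So (7) is the average of the product densities

$$\prod_{v\in R}\big(1+(\theta_{i,v}+\delta\epsilon_v)h_{i,v}\big).\tag{8}$$

Independently of the $\epsilon_v$ and of each other, choose two fair signs $s$ and $\sigma$. Take the stage-$(t+1)$ generator with input $\hat T_sz$, with $s_i=s_i'=s$ and $\sigma_j=\sigma$, and with $\sigma_i$ and $s_j'$ as in $\pi$. Use the same $\theta$, except that $\theta_{i,v}$ becomes $\theta_{i,v}+\delta\epsilon_v$ for $v\in R$. Condition (5) is preserved, since $\delta\le z_0^{1/N}$ and the passage from $z$ to $\hat T_sz$ halves $z_0^{1/N}$.

We claim that the average of the $B_i$-marginals of these generators is $\pi(B_i\mid a)$. Since $v_j$ and $u_i$ are not in $B_i$, the only registers that can lie in $B_i$ are the following.

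- The constants $\tau_i,\sigma_i,\tau_j',s_j'$. These have the same values as in $\pi$.
- The pair $(s_i,\xi_i)$. Averaging over $s$ gives its law under $\pi$.
- The bits $h_{j,v}$. Averaging over $\sigma$ removes the last term of their density, leaving their law under $\pi$.
- The bits $h_{i,v}$ with $v\in R$. Averaging (8) gives (7).

The laws of the last three groups depend on separate, independent choices. (The density of the bits $h_{j,v}$ does not depend on $s$, because coordinate $0$ of $\hat T_sz$ does not.) So the groups remain independent after averaging. This proves the claim, and with it $(*)$.

### A.4 CONDITIONAL JUDGMENTS

Now suppose that T1 fails. By Proposition 2.3(b), some judgment $A\not\to B\mid C$ in $J$ is crossed by a set $S$ with $B\notin\mathrm{sh}_{J^0}(S)$. Choose such a judgment with $B$ maximal. By Proposition 2.3(c), every member of $J$ whose target strictly contains $B$ follows from $J^0$.

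Call a nonempty set $F\subseteq V\setminus B$ *free* if, for every $D\not\to B'$ in $J^0$ with $B\subseteq B'$,

$$F\subseteq D\cup B'\quad\text{implies}\quad F\subseteq B'.$$

Let $U=S\setminus B$. Then $U\subseteq A\cup C$ and $U$ meets $A$. Moreover, $U$ is free, since otherwise $S$ would cross a member of $J^0$ whose target contains $B$.

**Lemma A.2:** *If $X\subseteq V\setminus B$ has no free subset, then $X\not\to B$ is in $J^0$. Consequently, if $A'\not\to B\mid C'$ is in $J$ and $C'$ has no free subset, then this judgment follows from $J^0$.*

**Proof:** Use induction on $|X|$. The case $X=\emptyset$ is trivial. Otherwise, since $X$ is not free, there is a judgment $D\not\to B'$ in $J^0$ with $B\subseteq B'$, $X\subseteq D\cup B'$, and $X\not\subseteq B'$. By induction, $X\cap B'\not\to B$ is in $J^0$. Now apply R with $B_1=X\cap B'$.

For the second statement, $C'\not\to B$ is in $J^0$, and hence so is $A'\cup C'\not\to B$, by R. Both sets of conditionals therefore equal $\mathcal P(B)$. ∎

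**The polytope.** Place a datum $(\phi,\xi)\in\mathbb R\times\mathbb R^d$ at one variable of $B$. Give the variables in $B$, and no others, the extra value $\bot$. For each free $F$ and each $v\in F$, place a bit $h_{F,v}$ at $v$. Place one more bit $k_v$ at each $v\in U$. Write

$$\chi_F=\prod_{v\in F}h_{F,v},\qquad\kappa=\prod_{v\in U}k_v.$$

Let $F$ be free, let $\sigma=\pm1$, and let $y=(\beta,x)\in[-1,1]\times Q$ with $x_2\ge0$. Define a measure $\pi_{F,\sigma,y}$ as follows. No variable is $\bot$, and all the bits are fair and independent. Given the bits, the datum has mean

$$y\ \text{ if }\chi_F=\sigma,\qquad(\kappa,T_\kappa x)\ \text{ if }\chi_F\ne\sigma.$$

Call the measures $\mathcal N_B\pi_{F,\sigma,y}$ *active*. Call $\mathcal N\delta_w$ *idle* if $\delta_w$ is the point mass on a world $w$ that contains a $\bot$. Let $\mathcal K$ be the convex hull of the active and idle measures. Since $\pi_{F,\sigma,y}$ is affine in $y$, this is a computable rational polytope.

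Take the simplex for the datum large enough that

$$\text{every active measure is a mixture of measures }\mathcal N\delta_w,\ w\in W.\tag{9}$$

This is possible for the following reason. As the simplex is scaled up, the measures $\pi_{F,\sigma,y}$ converge, uniformly over all instances, to the uniform law on the worlds with no $\bot$. The operator $\mathcal N_{V\setminus B}^{-1}$ fixes that law, preserves total mass, and maps signed measures on these worlds to signed measures on these worlds. So it eventually sends every $\pi_{F,\sigma,y}$ to a probability measure, which gives (9). By N1, all members of $\mathcal K$ are positive.

For a law $\rho$ on $B$, let $z(\rho)$ be the integral, with respect to $\mathcal N_B^{-1}\rho$, of the vector that equals $(1,\xi)$ when there is no $\bot$ and $0$ otherwise. Let $L(\mu)$ be coordinate $1$ of $z(\mu(B))$.

**From a model to a safe point.** Suppose that $\mathcal P\subseteq\mathcal K$ satisfies $J$. We show by induction on $l$ that $z(\rho)\in H_l$ for every value $c$ of $C$ and every $\rho\in\mathcal P(B\mid c)$. Since $\mu(B)$ is a mixture of the laws $\mu(B\mid c)$, this proves the "if" direction of $(*)$.

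By linearity, we may assume that $\rho$ is extreme. Choose $\mu=\mathcal N_B\pi$ in $\mathcal P$ with $\mu(B\mid c)=\rho$. The operator $\mathcal N_B$ commutes with conditioning on variables outside $B$. So $A$ and $B$ are independent under $\pi(\cdot\mid c)$, by Lemma 2.1(b) and N2.

If $\mu$ has no active part, then $z(\rho)=0$. Otherwise, conditioning $\pi$ on the absence of $\bot$ leaves a mixture

$$\pi'=\sum_r\alpha_r\,\pi_{F_r,\sigma_r,(\beta_r,x^r)},\qquad\alpha_r>0.$$

The absence of $\bot$ is an event about $B$, so $A$ and $B$ are still independent under $\pi'(\cdot\mid c)$. The variables outside $B$ are uniform in every component, so conditioning on them does not change the weights $\alpha_r$.

Given $c$, the sign $\kappa$ is a function of $A$. It is fair and independent of each $\chi_F$, because it includes a bit $k_v$ with $v\in A$. Therefore

$$0=E_{\pi'}(\kappa\phi\mid c)=\sum_r\alpha_r\Pr(\chi_{F_r}\ne\sigma_r\mid c),$$

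where $\Pr$ is the uniform law on the bits. It follows that $F_r\subseteq C$ and $\chi_{F_r}(c)=\sigma_r$ for all $r$. Put $x=\sum_r\alpha_rx^r$. Then $z(\rho)$ is a positive multiple of $(1,x)$, and $x_2\ge0$. This proves the case $l=0$.

Obtain $c'$ from $c$ by flipping one bit $h_{F,v}$ for each free $F\subseteq C$. Given $s=\pm1$, choose $a$ such that $\kappa=s$ at $(a,c')$. Then $z(\mu(B\mid a,c'))$ is a positive multiple of $(1,T_sx)$. The judgment gives $\mu(B\mid a,c')\in\mathcal P(B\mid c')$. So if the claim holds for $l$, then $z(\rho)\in H_{l+1}$.

**From a safe point to a model.** Let $G$ consist of the idle measures and the active measures for which $x$ is safe. Let $\mathcal P$ be its closed convex hull. The maps $T_s$ preserve the first coordinate, so an active measure has $L=x_1$. Thus, if the instance is solvable, $L$ is positive somewhere on $\mathcal P$. We use Lemma 2.1(a) to verify three kinds of judgment.

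*Case 1: any judgment whose target $B'$ does not contain $B$.* By (9), every conditional on $B'$ of a member of $G$ is a mixture of $B'$-marginals of measures $\mathcal N\delta_w$. Change $w$ to $\bot$ at a variable in $B\setminus B'$. This gives an idle measure with the same $B'$-marginal. An idle measure is a product, so this marginal is also its conditional given any values of other variables. Hence the judgment holds.

*Case 2: a judgment $D\not\to B'$ in $J^0$ with $B\subseteq B'$.* The probability of a world under $\pi_{F,\sigma,y}$ has the form

$$f_0(b)+f_1(b)\chi_F+f_2(b)\kappa+f_3(b)\chi_F\kappa,$$

where $b$ is the value of $B$. Sum out the variables outside $D\cup B'$. A term containing $\chi_F$ survives only if $F\subseteq D\cup B'$, and then $F\subseteq B'$, since $F$ is free. The same is true of $\kappa$ and $U$. So the resulting probabilities do not depend on the value of $D$. By N2, $D$ and $B'$ are independent under every active measure. They are also independent under every idle measure, so the judgment holds.

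*Case 3: a judgment $A'\not\to B\mid C'$ where $C'$ contains a free set $F$.* Idle measures are again products. For an active measure in $G$, the conditional on $B$ given $(a',c')$ is the image under $\mathcal N_B$ of a law with no $\bot$. Its datum has some mean $y'=(\beta',x')$ with $\beta'\in[-1,1]$. The point $x'$ is safe, since the safe points form a convex set closed under both maps. This conditional is also the conditional, given $c'$, of $\mathcal N_B\pi_{F,\chi_F(c'),y'}$, which belongs to $G$. So the judgment holds.

Cases 1 and 2 show that $\mathcal P$ satisfies $J^0$. It therefore satisfies the members of $J$ whose targets strictly contain $B$. Those with target $B$ are covered by Lemma A.2 and Case 3, and all the others by Case 1. This proves $(*)$, and completes the proof of Theorem 5.1. ∎

### References

Abrahamsen, M., A. Adamaszek, and T. Miltzow (2018). The art gallery problem is $\exists\mathbb R$-complete. In *Proceedings of the 50th ACM Symposium on Theory of Computing*.

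Canny, J. (1988). Some algebraic and geometric computations in PSPACE. In *Proceedings of the 20th ACM Symposium on Theory of Computing*.

Cozman, F. G. (1998). Irrelevance and independence relations in quasi-Bayesian networks. In *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.7368.

Cozman, F. G. and P. Walley (2005). Graphoid properties of epistemic irrelevance and independence. *Annals of Mathematics and Artificial Intelligence 45*, 173–195.

De Bock, J. (2017). Credal networks under epistemic irrelevance. *International Journal of Approximate Reasoning 85*. arXiv:1701.08661.

de Campos, C. P. and F. G. Cozman (2005). Computing lower and upper expectations under epistemic independence. In *Proceedings of the Fourth International Symposium on Imprecise Probabilities and Their Applications*.

de Cooman, G., E. Miranda, and M. Zaffalon (2011). Independent natural extension. *Artificial Intelligence 175*, 1911–1950.

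Fagin, R., J. Y. Halpern, and N. Megiddo (1990). A logic for reasoning about probabilities. *Information and Computation 87*(1/2), 78–128.

Geiger, D., A. Paz, and J. Pearl (1991). Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation 91*, 128–141.

Halpern, J. Y. and R. Pucella (2002). Reasoning about expectation. In *Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1407.7184.

Halpern, J. Y. and R. Pucella (2007). Characterizing and reasoning about probabilistic and non-probabilistic expectation. *Journal of the ACM 54*(3). arXiv:cs/0312037.

Ibeling, D., T. Icard, K. Mierzewski, and M. Mossé (2024). Probing the quantitative–qualitative divide in probabilistic reasoning. *Annals of Pure and Applied Logic 175*.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory 69*.

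Matiyasevich, Y. V. (1993). *Hilbert's Tenth Problem*. MIT Press.

Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press.

Salomaa, A. and M. Soittola (1978). *Automata-Theoretic Aspects of Formal Power Series*. Springer.

Soare, R. I. (1987). *Recursively Enumerable Sets and Degrees*. Springer.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.
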